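# Tree-based synthetic controls under polynomial strong mixing: Sharp worst-case limits for short post-treatment periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mühlbach and Nielsen prove that their random forest estimator of an average treatment effect is consistent under exponential β-mixing. We determine how much of this survives under strong mixing at rate $t^{-a}$, for bounded outcomes, a continuous regression function, and $N$ controls with a density bounded above and below. Consider their balanced, randomized trees, with fixed balance and between $k$ and $m$ of the $T_0$ pre-treatment observations per leaf, where $k\to\infty$ and $3k\le m=o(T_0)$. Consistency holds for all such processes, forests, and growing post-treatment periods if and only if $k^a/(\log T_0)^{N-1}\to\infty$. Their leaf condition $k/(\log T_0)^4\to\infty$ therefore suffices exactly when $N\le 4a+1$. For polylogarithmic leaves below the threshold, the post-treatment period needs length $T_0^{1/(1+2a)}$, and this exponent is sharp. The counterexamples use a purpose-built splitting rule from their class.

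## I. Introduction

A synthetic control is fitted before an intervention and used in the periods that immediately follow (Abadie et al., 2010). These periods are usually few, and they depend on the sample that produced the fit. A predictor that is accurate at an independent test point may thus be inaccurate where the policy evaluation needs it.

Mühlbach and Nielsen (2019), henceforth MN, meet this issue when they predict the counterfactual with a random forest (Breiman, 2001). They prove consistency of the forest under exponential strong mixing. For the treatment effect they switch to exponential β-mixing, which lets them replace the post-treatment controls by independent copies. We ask whether the switch is necessary, and the answer has three parts.

First, the switch is unnecessary at exponential rates. In their setting, with a fixed balance parameter, strong mixing at rate $t^{-a}$ suffices whenever the minimum leaf size satisfies $k^a/(\log T_0)^{N-1}\to\infty$.

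Second, this condition cannot be improved over their class of forests. When it fails, we construct a process with no treatment effect, and a forest with leaves of between $k$ and $3k$ observations, for which the estimated effect does not tend to zero.

Third, a long post-treatment period repairs the failure. For polylogarithmic leaves below the threshold, a period of length $T_0^\gamma$ always suffices if $\gamma>1/(1+2a)$, and it does not if $\gamma<1/(1+2a)$.

Earlier guarantees for forests mostly concern independent data (Wager and Walther, 2015) or geometrically mixing autoregressions (Davis and Nielsen, 2020; Shiraishi et al., 2022). Steinwart et al. (2009) and Deb and Mukherjee (2024) allow polynomial mixing for other learners, but they measure error under the marginal distribution. The negative result closest in spirit to ours is that of Györfi et al. (1998), who show that a partitioning forecast evaluated at the latest observation can fail for an ergodic process. Olshen (2007) uses the differentiation theory of rectangles to show that trees can fail to converge almost surely, and we borrow the same classical geometry (Jessen et al., 1935). The lower bounds of Cattaneo et al. (2025) come from unbalanced splits, which are excluded here. We know of no earlier result that locates either of our thresholds.

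Section II gives the framework and the results. Section III compares the two mixing conditions, and Section IV concludes. The proofs are in the Appendix.

## II. Synthetic Controls under Strong Mixing

### *A. Framework*

Let $X_t\in[0,1]^N$ be the controls, and let $Y^0_t$ and $Y^1_t$ be the potential outcomes of the treated unit. Treatment starts after period $T_0$. With $f(x)=\mathbb E[Y^0_t\mid X_t=x]$ and a forest $\hat f$ fitted to $(X_t,Y_t^0)$, $1\le t\le T_0$, the effect $\tau=\mathbb E[Y^1_t-Y^0_t]$ is estimated by

$$\hat\tau=\frac1{T-T_0}\sum_{t=T_0+1}^T\big(Y^1_t-\hat f(X_t)\big).$$

The strong mixing coefficient $\alpha(t)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over events $A$ determined by $(X_s,Y^0_s)_{s\le0}$ and $B$ determined by $(X_s,Y^0_s)_{s\ge t}$. Fix $a>0$.

**Assumption (A).**

- (A1) The sequence $(X_t,Y^0_t)$ is stationary and $\alpha(t)=O(t^{-a})$.
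- (A2) The outcome $Y^0_t$ is bounded and $f$ is continuous on $[0,1]^N$.
- (A3) The density of $X_t$ lies between $\zeta^{-1}$ and $\zeta$, for some $\zeta\ge1$.
- (A4) The sequence $(Y^1_t)$ is stationary, ergodic, and integrable.

As in MN, the controls may first be transformed monotonically, one at a time.

A tree splits the cube recursively along coordinate directions and predicts the sample mean of each leaf. It depends on the pre-treatment data and on a randomization that is independent of the process. An *$(\alpha,k,m)$-forest* is an average of trees that obey the four rules of MN:

1. Every leaf has fewer than $m$ observations.
2. Every leaf has at least $k$ observations.
3. Each child receives at least a fraction $\alpha$ of its parent's observations.
4. Given the data and the earlier splits, each direction is chosen with probability at least $\rho$.

The constants $\alpha\in(0,1/2)$, $\rho>0$, and $N$ are fixed. The quantities $k$, $m$, and $T$ are functions of $T_0$, and limits are taken as $T_0\to\infty$.

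### *B. Theoretical results*

**Consistency.** Either large leaves or a long post-treatment period can stand in for β-mixing.

**Theorem 1.** *Suppose that Assumption (A) holds, and let $\hat f$ be an $(\alpha,k,m)$-forest with $m=o(T_0)$.*

1. *If $k^a/(\log T_0)^{N-1}\to\infty$, then*
$$\sup_{t>T_0}\mathbb E|\hat f(X_t)-f(X_t)|\to0,$$
*and $\hat\tau\to\tau$ in probability whenever $T-T_0\to\infty$.*
2. *If $k\ge(\log T_0)^\delta$ for some $\delta>0$, then $\mathbb E\int|\hat f-f|\to0$. Moreover, $\hat\tau\to\tau$ in probability if $T-T_0\ge T_0^\gamma$ for some $\gamma>1/(1+2a)$. The same holds if $T-T_0\to\infty$ and $(X_t,Y_t^0)$ is also β-mixing, at any rate.*

**Inconsistency.** Our main result shows that neither threshold can be lowered.

**Theorem 2.** *Let $N\ge2$, $a>0$, $\alpha\in(0,1/2)$, $k\to\infty$, and $3k\le m\le T_0$. Suppose that, for some $c_*>0$ and infinitely many $T_0$,*

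$$\frac{T_0}{(T-T_0)^{1+2a}}\ge\exp\big(c_*k^{a/(N-1)}\big).\tag{1}$$

*Then there is a process satisfying Assumption (A), with $X_t$ uniform, $f$ constant, and $Y^1_t=Y^0_t\in[0,1]$, and there is an $(\alpha,k,m)$-forest with $\rho=1/(4N^2)$, such that $\tau=0$ and*

$$\liminf_{T_0\to\infty}\mathbb E[\hat\tau]\le-\eta.$$

*Here $\eta>0$ depends only on $N$ and $\alpha$, and the number of trees is arbitrary. Since $|\hat\tau|\le1$, the estimator is inconsistent.*

**The exact boundary.** Say that consistency is *guaranteed* if $\hat\tau\to\tau$ in probability for every process satisfying Assumption (A) and every $(\alpha,k,m)$-forest, whatever its constant $\rho$.

**Corollary 3.** *Let $k\to\infty$ and $3k\le m=o(T_0)$.*

1. *Consistency is guaranteed for all sequences $T-T_0\to\infty$ if and only if $k^a/(\log T_0)^{N-1}\to\infty$.*
2. *The condition $k/(\log T_0)^4\to\infty$ implies this guarantee if and only if $N\le4a+1$.*
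3. *Let $k=\lceil(\log T_0)^b\rceil$ and $T-T_0=\lceil T_0^\gamma\rceil$, where $b,\gamma>0$ and $\gamma\ne1/(1+2a)$. Consistency is guaranteed if and only if*
$$b>\frac{N-1}a\qquad\text{or}\qquad\gamma>\frac1{1+2a}.$$

## III. Comparing the Mixing Conditions

The counterexample combines two mechanisms, one for each threshold.

The first is available under both mixing conditions. A process that mixes at rate $t^{-a}$ can spend a fraction of order $k^{-a}$ of its time in spells of length comparable to $k$, during which the controls barely move and the outcome is high. A leaf that contains a spell predicts badly. Few leaves can do so, but a leaf through a given point can take about $(\log T_0)^{N-1}$ different shapes. When this number is of order $k^a$ or more, one of the shapes is likely to reach a spell. A tree can then be wrong at a sparse set of points of its own choosing.

The second mechanism lets the tree choose the right points. Under strong mixing, the past may reveal a list of $h^{2a}$ candidates for the leading digits of the controls $h$ periods ahead. This is possible because the maximal correlation between a list of $L$ independent entries and a randomly selected entry is only $L^{-1/2}$. A post-treatment period of length $h$ then produces $h^{1+2a}$ candidates, and a tree can treat them separately while this number is well below $T_0$. Under β-mixing no such lists exist.

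When $k\ge(\log T_0)^\delta$, Theorem 1(2) shows that the forest of Theorem 2 is consistent at an independent test point. The before-after difference in means is also consistent there, provided $T-T_0\to\infty$. The failure thus comes from evaluating the forest on the continuation of its own sample.

The embassy application of MN has $N=11$ controls. In that dimension, their leaf condition guarantees consistency for all growing post-treatment periods exactly when $a\ge5/2$. This is an asymptotic worst-case statement and says nothing against their empirical estimate.

## IV. Conclusion

For fixed balance, the treatment effect theorem of MN needs no β-mixing when strong mixing is exponential. At polynomial rates, its validity depends on the number of controls and on the length of the post-treatment period, as described in Corollary 3. We leave open the boundary case $\gamma=1/(1+2a)$. Our counterexample concerns the whole class of $(\alpha,k,m)$-forests, and we do not claim that least-squares splitting fails in the same way.

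## Appendix. Proofs

Write $n=T_0$ and $h=T-T_0$, and rescale so that $Y_t:=Y^0_t\in[0,1]$. Let $\mu$ be the law of $X_t$. For a box $R$, let $|R|$ be its volume and let $\nu_R(I)$ be the number of times $t\in I$ with $X_t\in R$.

A *dyadic grid* cuts each coordinate into equal intervals whose number is a power of two. Its cells are *dyadic boxes*. At most $(j+1)^{N-1}$ grids have cell volume $2^{-j}$. Constants $C$ and $c$ may depend on all fixed parameters, whereas $C_1$ depends only on $N$ and $\zeta$.

### *A. Consistency*

The first lemma is a variant of the Hilbert space covariance inequality of Dehling and Philipp (1982). Its proof is the classical random hyperplane argument.

**Lemma 4.** *Let $U$ and $V$ be random vectors with nonnegative entries and Euclidean norms at most $M$ and $M'$. If the strong mixing coefficient between them is at most $\alpha_0$, then*

$$\mathbb E\langle U,V\rangle\le2\pi\alpha_0MM'+\tfrac\pi2\langle\mathbb EU,\mathbb EV\rangle.$$

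*Proof.* Take $M=M'=1$. Using a different new coordinate for each vector, extend both to unit vectors without changing their inner product. For a standard Gaussian vector $G$ and unit vectors $u,v$, Sheppard's formula gives

$$\mathbb P\big(\langle G,u\rangle>0,\ \langle G,v\rangle>0\big)=\tfrac14+\tfrac1{2\pi}\arcsin\langle u,v\rangle.$$

Let $V'$ be an independent copy of $V$. Conditioning on $G$ yields

$$\mathbb E\arcsin\langle U,V\rangle\le2\pi\alpha_0+\mathbb E\arcsin\langle U,V'\rangle.$$

Now use $x\le\arcsin x\le\pi x/2$ on $[0,1]$. ∎

The next lemma says that late returns to a small cell are rare on average over the cells.

**Lemma 5.** *Consider a fixed finite partition whose cells have $\mu$-measure at most $v$, a time interval $I$ of length $L$, and an integer $K\ge1$. One can delete from $I$ a set of expected size at most $CL(K^{-a}+Lv)$, so that any two remaining visits to the same cell are less than $K$ periods apart. In particular,*

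$$\mathbb E\sum_R(\nu_R(I)-K)_+\le CL(K^{-a}+Lv).\tag{2}$$

*Proof.* We may assume $K\ge2$. Call two dyadic time intervals of length $2^j$ a *pair* if exactly one or two such intervals lie between them. Times $s<t$ in $I$ with $t-s\ge K$ lie in the two members of a pair with $K/4<2^j<L$. To see this, take the largest $j$ with $\lfloor t/2^j\rfloor-\lfloor s/2^j\rfloor\ge2$.

For each pair $(J,J')$ in this range and each cell $R$, delete the visits to $R$ in the member that has fewer of them, breaking ties arbitrarily. The remaining visits have the required property.

Apply Lemma 4 to $U_R=\nu_R(J)^{1/2}$ and $V_R=\nu_R(J')^{1/2}$. Both vectors have norm $2^{j/2}$. Since counts are integers, $\mathbb EU_R$ and $\mathbb EV_R$ are at most $2^j\mu(R)$. Hence

$$\mathbb E\sum_R\min\{\nu_R(J),\nu_R(J')\}\le C2^j(2^{-ja}+2^jv).$$

At most $CL2^{-j}$ pairs of length $2^j$ meet $I$. Summing over $j$ proves the lemma. ∎

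For weights $W_t\in[0,1]$, a box $R$, and a time interval $I$, put

$$S_R(W,I)=\sum_{t\in I}\big(W_t\mathbf 1_R(X_t)-\mathbb E[W_t\mathbf 1_R(X_t)]\big).$$

We omit $I$ when $I=[1,n]$.

**Lemma 6.** *Fix $\varepsilon,\delta>0$. For a dyadic grid with cell volume $\kappa/n$, where $\kappa\ge1$, let $\Delta(W)=\sum_R(|S_R(W)|-\varepsilon\kappa)_+$.*

1. *For $W=1$ and $W=Y$, we have $\mathbb E\Delta(W)\le Cn(\kappa^{-a}+n^{-c})$.*
2. *There are stationary indicators $e_t$, depending on $n$ but not on the grid, with $\mathbb P(e_t=0)\to0$ and the following property. If $\kappa\ge(\log n)^\delta$, then $\mathbb E\Delta(W)\le Cn(\log n)^{-2N}$ for $W=e$ and $W=eY$.*

*Proof.* Fix an integer $p>\max(a,4N/\delta)$. Choose $\omega\in(0,1/10)$ so small that $8p\omega-a(1-3\omega)\le-\omega$. Refining the grid can only increase $\Delta$. A grid with $\kappa>n^\omega$ can therefore be replaced by one with $n^\omega/2<\kappa\le n^\omega$, so we assume $\kappa\le n^\omega$.

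*A common bound.* Let $W_t$ be a time-invariant function of the observations within distance $b=\lceil(\log n)^{2N/a}\rceil$ of $t$. Put $L=\lceil n^{1-2\omega}\rceil$ and

$$Z_R=\sum_{t=1}^LW_t\mathbf 1_R(X_t),\qquad\psi(K)=\frac1L\,\mathbb E\sum_R(Z_R-K)_+.$$

With $K$ ranging over the powers of two in $[1,\kappa]$, we claim that

$$\mathbb E\Delta(W)\le Cn\Big(n^{-\omega}+\kappa^{-p}+\sum_K(K/\kappa)^p\psi(K)\Big).\tag{3}$$

Divide $[1,n]$ into $q\le n^{2\omega}$ blocks of length $L$, separated by gaps of length $\lceil n^{1-3\omega}\rceil$. The times outside the blocks contribute $O(n^{1-\omega})$ to $\sum_R|S_R|$. Truncate each block sum at $K^*$, the largest power of two not exceeding $\kappa$. This costs at most $2n\psi(K^*)$ in expectation. Both errors are covered by (3).

Let $\bar S_R$ be the centered sum of the truncated block sums. Then

$$(|\bar S_R|-\varepsilon\kappa)_+\le C\kappa(\bar S_R/\kappa)^{4p}.\tag{4}$$

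Expand the power into $q^{4p}$ products and apply the covariance inequality for bounded variables repeatedly to each. This shows that $\mathbb E(\bar S_R/\kappa)^{4p}$ differs from its value for independent blocks by at most $Cq^{4p}n^{-a(1-3\omega)}\le Cn^{-\omega}$. Put $M_l=q\kappa^{-l}\,\mathbb E\min(Z_R,K^*)^l$. Rosenthal's inequality then gives

$$\mathbb E(\bar S_R/\kappa)^{4p}\le C\big(n^{-\omega}+M_2^{2p}+M_{4p}\big).$$

For $0\le z\le K^*$ and $l\ge2$ we have $z^l\le C\big(z+\sum_KK^{l-1}(z-K)_+\big)$. This is clear for $z<2$, and otherwise one uses the term with $2K\le z<4K$. Set $x_{R,K}=q\,\mathbb E(Z_R-K)_+/\kappa$. Since $q\,\mathbb EZ_R\le\zeta\kappa$, we obtain $x_{R,K}\le\zeta$ and

$$M_l\le C\Big(\kappa^{1-l}+\sum_K(K/\kappa)^{l-1}x_{R,K}\Big).$$

Jensen's inequality with the summable weights $(K/\kappa)^{1/2}$ now yields

$$M_2^{2p}+M_{4p}\le C\Big(\kappa^{-p}+\sum_K(K/\kappa)^px_{R,K}\Big).$$

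There are $n/\kappa$ cells, and $\sum_Rx_{R,K}\le(n/\kappa)\psi(K)$. Summing (4) over the cells proves (3).

*Part 1.* By (2), $\psi(K)\le C(K^{-a}+n^{-\omega})$. Insert this in (3) and use $p>a$.

*Part 2.* Let $K_0=2\lceil(\log n)^{\delta/2}\rceil$. For each coordinate, cut the cube into slabs of dyadic width $w\in[n^{-1/(2N)},2n^{-1/(2N)})$. Set $e_t=0$ if one of the $N$ slabs containing $X_t$ is visited more than $K_0$ times during $(t-b,t+b)$. Otherwise set $e_t=1$.

A count $\nu>K_0$ satisfies $\nu\le2(\nu-K_0/2)$. Apply (2) to the $N$ slab partitions on an interval of length $3b$, and count the times with $e_t=0$ in its middle third. This gives

$$\mathbb P(e_t=0)\le C(K_0^{-a}+bw)\to0.$$

Every cell of the grid has volume at most $n^{-1/2}$, so it lies within a single slab. Apply Lemma 5 to the grid on $[1,L]$, with $K=b$. If a remaining visit to $R$ has $e_t=1$, then $R$ has at most $K_0$ remaining visits. Hence $\psi(K)\le C(b^{-a}+n^{-\omega})$ for $K\ge K_0$, while $\psi\le1$ always. By (3),

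$$\mathbb E\Delta(W)\le Cn\big(n^{-\omega}+(K_0/\kappa)^p+b^{-a}\big)\le Cn(\log n)^{-2N}.\qquad∎$$

The last lemma is the source of the exponent $1/(1+2a)$.

**Lemma 7.** *Let $h\ge n^\gamma$ with $\gamma>1/(1+2a)$. Let $\mathcal B$ be a family of dyadic boxes of volume $2^{-\lceil\log_2n\rceil}$, determined by the pre-treatment data and an independent randomization. If $\#\mathcal B\le Cn$ and $\mathbb E\#\mathcal B=o(n)$, then*

$$\frac1h\sum_{t=n+1}^{n+h}\mathbb P\Big(X_t\in\bigcup\mathcal B\Big)\to0.$$

*Proof.* Choose $\gamma'<\min(\gamma,1)$ and $\delta'>0$ with $\gamma'(1+2a)>1+\delta'$. Put $L=\lceil n^{\gamma'}\rceil$ and $K=\lceil n^{\delta'}\rceil$. Cut the post-treatment period into intervals of length $L$. The first interval and the remainder are negligible, so consider any other interval $I$.

Let $R$ range over the cells of the $D=O((\log n)^{N-1})$ grids with the given cell volume. Put $U_R=\mathbf 1\{R\in\mathcal B\}$ and $V_R=\min(\nu_R(I),K)$. Then $\|U\|^2\le Cn$ and $\|V\|^2\le DLK$. An independent randomization does not change the mixing coefficient, so Lemma 4 and (2) give

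$$\frac1L\,\mathbb E\sum_{R\in\mathcal B}\nu_R(I)\le C\Big(L^{-a}\sqrt{\frac{nDK}L}+\frac{\mathbb E\#\mathcal B}n+D\Big(K^{-a}+\frac Ln\Big)\Big).$$

Each term tends to zero. ∎

*Proof of Theorem 1.* By the ergodic theorem, the post-treatment average of $Y^1_t-f(X_t)$ tends to $\tau$ in probability. It remains to control $\hat f-f$. Our bounds are uniform over splitting rules, so we consider a single tree $g$. Let $g^*$ be the function that equals the $\mu$-average of $f$ on each leaf.

*Step 1: Approximation error.* This step follows Meinshausen (2006). Fix a depth $d$. Nodes of depth at most $d$ hold at least $\alpha^dn$ observations, so for large $n$ none of them is a leaf. By the Glivenko–Cantelli theorem for ergodic sequences, with probability tending to one every box has empirical measure within $\alpha^d/3$ of its $\mu$-measure.

On this event, each of the first $d$ splits on any path leaves at least a fraction $\alpha/(2\zeta^2)$ of the volume on either side. Given the whole process, each side of the leaf containing a point $x$ therefore has expected length at most $(1-\rho\alpha/(2\zeta^2))^d$. Since $d$ is arbitrary and $f$ is uniformly continuous,

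$$\sup_t\mathbb E|g^*(X_t)-f(X_t)|\to0\qquad\text{and}\qquad\mathbb E\int|g^*-f|\,d\mu\to0.$$

*Step 2: From leaves to grids.* For a leaf $A$,

$$n\mu(A)\,|g-g^*|\le|S_A(1)|+|S_A(Y)|\quad\text{on }A.\tag{5}$$

As in Wager and Walther (2015), we approximate boxes dyadically. Fix a small $\varepsilon>0$. For a box $A$, take the dyadic grid whose side lengths lie in $(\varepsilon/2,\varepsilon]$ times those of $A$, and let $\mathcal G_A$ be the set of its cells that meet $A$. The cells of $\mathcal G_A$ that are not contained in $A$ have total volume at most $C_1\varepsilon|A|$. Each of them satisfies $|S_{R\cap A}(W)|\le\zeta n|R|+|S_R(W)|$. Thus

$$|S_A(W)|\le C_1\varepsilon n|A|+\sum_{R\in\mathcal G_A}|S_R(W)|.\tag{6}$$

*Step 3: Proof of part 1.* Put $v_0=k/(4\zeta n)$, and let $\mathcal R$ be the set of dyadic boxes of volume at least $(\varepsilon/2)^Nv_0$. For a time interval $I$ of length $|I|\in[\varepsilon n,n]$, define

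$$\Gamma(I)=\sum_{R\in\mathcal R}\ \sum_{W\in\{1,Y\}}\big(|S_R(W,I)|-\varepsilon|I||R|\big)_+.$$

Apply Lemma 6(1) with $|I|$ in place of $n$, and sum over all grids. This gives

$$\mathbb E\Gamma(I)\le Cn\big((\log n)^{N-1}k^{-a}+(\log n)^Nn^{-c}\big)=o(n).\tag{7}$$

Cover $[1,2n]$ by consecutive intervals of length $\lceil\varepsilon n\rceil$. Call $R\in\mathcal R$ *irregular* if $|S_R(W,I)|>2\varepsilon|I||R|$ for one of these intervals and some $W\in\{1,Y\}$. By (7), the sum of the volumes of the irregular boxes has expectation $o(1)$. Every other $R\in\mathcal R$ satisfies

$$|S_R(W,[s+1,s+n])|\le C_1\varepsilon n|R|\qquad\text{for }W\in\{1,Y\},\ 0\le s<n.\tag{8}$$

Indeed, the window consists of full intervals and at most two partial ones, and each partial interval contributes at most $(\zeta+2\varepsilon)\lceil\varepsilon n\rceil|R|$.

Call two cells of the same grid *neighbors* if their positions differ by at most $2/\varepsilon+1$ in every coordinate. Let $\mathcal B$ consist of the neighbors of irregular boxes, so that $\mathbb E\sum_{R\in\mathcal B}|R|\to0$. Fix $t$. Let $E_s$ be the event that $X_{t+s}$ lies in a neighbor of some $R\in\mathcal R$ that violates (8) at shift $s$. By stationarity, all the events $E_s$ have the same probability. With $J=[t,t+n-1]$, we obtain

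$$\mathbb P(E_0)\le\frac1n\,\mathbb E\sum_{R\in\mathcal B}\nu_R(J)\le(\zeta+\varepsilon)\,\mathbb E\sum_{R\in\mathcal B}|R|+\frac{\mathbb E\Gamma(J)}n\to0,$$

uniformly in $t$. This averaging over shifts is what replaces β-mixing.

Outside $E_0$, (6) shows that every box $A\ni X_t$ with $|A|\ge v_0$ satisfies $|S_A(W)|\le C_1\varepsilon n|A|$. For small $\varepsilon$, a box of volume $v_0$ through $X_t$ then holds fewer than $k$ observations, and so does every smaller box through $X_t$. The leaf of $X_t$ therefore has volume at least $v_0$, and (5) gives $|g(X_t)-g^*(X_t)|\le C_1\varepsilon$. Since $\varepsilon$ is arbitrary, part 1 follows.

*Step 4: Proof of part 2.* There are at most $n/k$ leaves, so those of volume below $\varepsilon k/n$ have total volume at most $\varepsilon$. Apply (6) to the other leaves with the weights $e$ and $eY$ of Lemma 6(2), used with $\delta/2$ in place of $\delta$.

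A dyadic box belongs to $\mathcal G_A$ for at most $2^N$ leaves $A$, because each such leaf contains one of its corners. Only $O((\log n)^N)$ grids occur. Replacing $e$ and $eY$ by $1$ and $Y$ changes the sums over leaves by at most $2n\mathbb P(e_t=0)$ each, in expectation. Hence (5) gives

$$\mathbb E\int|g-g^*|\,d\mu\le C_1\varepsilon+o(1).$$

With Step 1, this proves integrated consistency.

If the process is β-mixing, we finish as MN do: $\mathbb E|g(X_t)-f(X_t)|$ differs from $\mathbb E\int|g-f|\,d\mu$ by at most $\beta(t-n)$.

Suppose instead that $h\ge n^\gamma$. Fix $\varepsilon'>0$, and let $V$ be the total volume of the leaves on which $|g-g^*|>\varepsilon'$. We have shown that $\mathbb EV\to0$. Each such leaf is covered by at most $2^N$ dyadic boxes with sides at most twice its own. Subdivide or enlarge these boxes to volume $2^{-\lceil\log_2n\rceil}$. This gives a cover by at most $C(nV+n/k)$ boxes, and Lemma 7 completes the proof. ∎

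### *B. Inconsistency*

*Proof of Theorem 2.* Let $\varepsilon=\min(1/6,\,1-2\alpha)$. The constant $\sigma\in(0,1/2)$ will be fixed at the end, depending only on $N$ and $\alpha$.

*Step 1: Parameters.* For large $n$ satisfying (1), choose the integer $r$ with $\kappa:=n2^{-r}\in(5k/4,5k/2]$, and put

$$u=\Big\lfloor\frac{c_*}2k^{a/(N-1)}\Big\rfloor,\qquad d=r-u,\qquad\ell=\Big\lfloor\frac{\varepsilon k}4\Big\rfloor,\qquad\lambda=\frac1{\kappa u^{N-1}}.$$

By (1), $2^d/h^{1+2a}\to\infty$. Also $\lambda\ell\le u^{1-N}=O(k^{-a})$ and $n\lambda=2^ru^{1-N}\to\infty$.

Choose such sample sizes $n_1<n_2<\cdots$, mark their parameters with the index $i$, and set $r_0=0$. If the sequence grows fast enough, then $r_i$ is increasing, $k_1\ge2$, $k_i\ge k_{i-1}^2$, and

$$\frac{r_{i-1}}{d_i}\to0,\qquad h_i^{1+2a}2^{Nr_{i-1}-d_i}\to0,\tag{9}$$

$$\sum_i\lambda_i\ell_i\le\sigma,\qquad\sum_{j>i}\lambda_j(n_i+\ell_j)\to0.\tag{10}$$

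*Step 2: The process.* All random choices in this step are independent. The *$i$th digit block* of a point consists of the binary digits $r_{i-1}+1,\dots,r_i$ of its $N$ coordinates.

For each time $s$ and each $i$, draw a list $\mathcal L_{s,i}$ of $\lceil h_i^{2a}\rceil$ uniformly random $i$th digit blocks. Concatenate the lists $\mathcal L_{s,1},\mathcal L_{s,2},\dots$ to form the binary expansion of a uniform variable $U_s$. Define $X^\circ_t$ by taking its $i$th digit block to be a uniformly selected entry of $\mathcal L_{t-h_i,i}$, for every $i$. The $X_t^\circ$ are independent and uniform, and $X_t^\circ$ is independent of $U_t$.

At each time, a *spell of type $i$* starts with probability $\lambda_i$. It lasts $\ell_i$ periods and has a uniformly distributed center. By (10), each time is covered by finitely many spells. If it is covered at all, call it a *spell time* and assign it to the covering spell of highest type, taking the latest start in case of a tie.

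If $t$ is assigned to a spell of type $i$, let $X_t$ share the first $r_i$ digits of each coordinate with the center, and draw its other digits afresh. Otherwise let $X_t=X_t^\circ$. Finally, put

$$Y^0_t=Y^1_t=(1-\sigma)\mathbf 1\{t\text{ is a spell time}\}+\sigma U_t.$$

The process is stationary, and $X_t$ is uniform and independent of $Y_t$. Hence $f$ is constant, with $\mathbb EY_t\le2\sigma$. Almost surely, no two controls $X_s$ and $X_t$ tie in any coordinate. The outcome $Y_s$ reveals both the lists $\mathcal L_{s,i}$ and whether $s$ is a spell time.

*Step 3: The mixing rate.* For independent pairs of σ-fields, the strong mixing coefficient between the two joins is at most the sum of the individual coefficients. The maximal correlation between the joins is the supremum of the individual maximal correlations (Bradley, 2005, Theorem 5.1).

The conditional mean of a function of the selected entry, given its list, is an average of $\lceil h_i^{2a}\rceil$ independent terms. The maximal correlation between list and entry is therefore at most $h_i^{-a}$. They can lie on opposite sides of a gap of length $t$ only if $h_i\ge t$. So the lists together contribute at most $t^{-a}$ to $\alpha(t)$.

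A potential spell of type $i$ is absent with probability $1-\lambda_i$, so it contributes at most $\lambda_i$. At most $\ell_i$ starting times let it cross the gap, and none does unless $\ell_i>t$. Thus

$$\alpha(t)\le t^{-a}+\sum_{i:\,\ell_i>t}\lambda_i\ell_i\le t^{-a}+C\sum_{i:\,k_i>t}k_i^{-a}=O(t^{-a}),$$

and Assumption (A) holds.

*Step 4: The trees.* A *default* split draws a uniform direction and cuts at the sample median. Outside the sequence $(n_i)$, all splits are default splits. For $n=n_i$ we drop the index $i$ from the parameters and proceed in two stages.

In the first stage, nodes of depth less than $d$ are halved at the midpoint of a uniformly drawn direction.

The second stage starts from a resulting box $Q$ of depth $d$ in which every coordinate has been halved at least $r_{i-1}$ times. For each entry of the lists $\mathcal L_{s,i}$, $n-h<s\le n$, form the point whose first $r_{i-1}$ digits are those of $Q$ and whose $i$th digit block is that entry. Its later digits play no role. If exactly one entry gives a point in $Q$, call this point the *candidate*.

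Call a dyadic box $B\subset Q$ *admissible* if it arises by halving the coordinates $u_1,\dots,u_N$ times, where $\sum_ju_j=u$ and every $u_j\ge u/(2N)$. If some admissible box contains the candidate and at least $\ell$ observations from spell times, select one as the *target* $B$.

At each node on the way from $Q$ to $B$, the direction is drawn as follows. With probability $1-1/(4N)$, make a *guided* step by taking a direction with the most halvings left. Otherwise make a *free* step by drawing a uniform direction. Cut at the midpoint if the direction has a halving left.

If the direction has no halving left, or if a midpoint cut in either stage would violate rule 2 or 3, keep the direction, cut at the sample median, and use default splits below that node. All nodes not covered above also use default splits.

Throughout, a node is split exactly when it holds at least $2k$ observations, except that a target with fewer than $3k$ observations is left as a leaf. For large $k$, rules 1–4 hold with $m=3k$, and hence with any larger $m$, and with $\rho=1/(4N^2)$.

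*Step 5: The leaf of a post-treatment point.* Fix $t\in(n,n+h]$ and put $x=X_t^\circ$. This point is independent of the pre-treatment controls, the spells, and the randomization. Draw the first-stage directions in advance, and let $Q$ be the box of depth $d$ that midpoint cuts would give for $x$. The following four claims hold uniformly in $t$.

**(a) With probability tending to one, $Q$ has a candidate, and it shares its first $r$ digits with $x$.** By (9), every coordinate is halved at least $r_{i-1}$ times with probability tending to one. The entry selected for $x$ then gives a point in $Q$. There are at most $2h^{1+2a}$ other entries, and each gives a point in $Q$ with probability $2^{Nr_{i-1}-d}$. The claim follows from (9).

For the next two claims, condition on $x$, on the first-stage directions, and on the starting times of all spells. By (10), $\lambda\ell\to0$, and $n\lambda\to\infty$, the following hold with probability tending to one:

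- No spell of type above $i$ meets $[1,n]$.
- At most $2n\lambda$ spells of type $i$ meet $[1,n]$, so they cover $o(n)$ times.
- At least $n\lambda/2$ spells of type $i$ lie within $[1,n]$ and are assigned all of their $\ell$ times. Call these spells *intact*.

**(b) With probability tending to one, every relevant box $R$ holds $(1\pm\varepsilon)n|R|$ observations.** The relevant boxes are the halves of the first-stage boxes on the path to $Q$, and the halves of all dyadic boxes $A$ with $x\in A\subseteq Q$ and $|A|>2^{-r}$. At most $2N(u+1)^{N-1}$ of them have volume $2^{j-r}$, for each $j\ge0$.

Fix such a box. The observations outside the spells of type $i$ are uniform and form independent groups of size at most $\sqrt k$. By Bernstein's inequality, their count in $R$ is within $(\varepsilon/2)2^j\kappa$ of $n|R|=2^j\kappa$, except with probability $2\exp(-c2^j\sqrt k)$.

A spell of type $i$ contributes to $R$ only if its center lies in $R$. The number of such centers is binomial with mean at most $2^{j+1}u^{1-N}$. It is therefore below $2^{j+1}$, except with probability $(3u^{1-N})^{2^{j+1}}$. These spells then add at most $2^{j+1}\ell\le(\varepsilon/2)2^j\kappa$ observations.

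The total failure probability is at most

$$2N(u+1)^{N-1}\sum_{j\ge0}\Big(2\exp(-c2^j\sqrt k)+(3u^{1-N})^{2^{j+1}}\Big).$$

This tends to zero, because $u\to\infty$ and $u$ grows polynomially in $k$.

**(c) With probability at least $c_0-o(1)$, some admissible box contains $x$ and an intact spell.** Here $c_0>0$ depends only on $N$. There are at least $c_Nu^{N-1}$ admissible boxes through $x$, with $c_N>0$ depending only on $N$. In each of them, keep the points whose next digit differs from that of $x$ in every coordinate. These sets are disjoint and have volume $2^{-N-r}$ each.

The centers of the intact spells are independent and uniform. The probability that all of them miss these sets is at most

$$\exp\Big(-\frac{n\lambda}2\,c_Nu^{N-1}2^{-N-r}\Big)=\exp\big(-c_N2^{-N-1}\big)=:1-c_0.$$

An admissible box that contains the center of an intact spell contains all $\ell$ of its observations.

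**(d) Given the events in (a)–(c), the target is the leaf of $x$ with probability at least $1/2$.** A target $B\ni x$ exists by (a) and (c). By (b), every node above $B$ on the route holds at least $2k$ observations. Every midpoint cut gives each child at least $k$ observations and at least a fraction $(1-\varepsilon)/2\ge\alpha$ of its parent. Also $B$ holds fewer than $3k$ observations. The route can therefore fail only if a free step draws a direction with no halving left.

Draw in advance which of the $u$ steps are free, and suppose that the route fails in some direction. If no guided step used that direction, then more than $u/(2N)$ steps were free. Otherwise, let $j$ steps remain just before the last guided step in that direction. The direction then had at least $j/N$ halvings left, so at least $j/N$ of the last $j$ steps are free, counting the failing one.

In both cases, for some $j$, a fraction at least $1/(2N)$ of the last $j$ steps are free. For independent, identically distributed nonnegative variables with mean $\xi$, the maximal inequality bounds the probability that some running average reaches $z$ by $\xi/z$. Here the bound is $2N/(4N)=1/2$, which proves (d).

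*Step 6: The bias.* When the target is the leaf of $x$, it holds fewer than $3k$ observations, and at least $\ell$ of them have outcome at least $1/2$. The tree then predicts at least $\ell/(6k)\ge\varepsilon/25$ at $x$, for large $k$. Predictions are always nonnegative, and $\mathbb P(X_t\ne x)\le\sigma$. Hence

$$\mathbb E\hat f(X_t)\ge\Big(\frac{c_0}2-\sigma-o(1)\Big)\frac\varepsilon{25}$$

uniformly over $t\in(n,n+h]$, for any number of trees.

Take $\sigma=c_0\varepsilon/400$. For large $i$, the right-hand side is at least $c_0\varepsilon/100$, whereas $\mathbb EY^1_t\le c_0\varepsilon/200$. Thus $\mathbb E\hat\tau\le-c_0\varepsilon/200$ at $T_0=n_i$ for all large $i$. ∎

*Proof of Corollary 3.* All sufficiency statements follow from Theorem 1.

Suppose that $k^a/(\log T_0)^{N-1}$ does not tend to infinity. Then $N\ge2$, and $k^{a/(N-1)}=O(\log T_0)$ along a subsequence. Condition (1) therefore holds for $T-T_0=\lceil T_0^\gamma\rceil$ whenever $0<\gamma<1/(1+2a)$. Theorem 2 gives necessity in parts 1 and 3.

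If $N>4a+1$, then $k=\lceil(\log T_0)^{(N-1)/a}\rceil$ satisfies $k/(\log T_0)^4\to\infty$ but violates the condition in part 1. This gives necessity in part 2. ∎
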